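# The continuum limit of the rearrangement algorithm for Dirichlet partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rearrangement algorithm of Osting, White and Oudet partitions a graph by repeatedly computing $k$ penalized ground states and giving each vertex to the largest. We identify its continuum limit on grids and random point clouds in the flat torus, when the penalty $\alpha$ and the connection radius $h$ satisfy $1\ll\alpha\ll h^{-2}$. For every $k$, the outputs of bounded energy converge along subsequences to critical partitions of the continuum problem, junctions included. This range of $\alpha$ is sharp. Moreover, one iteration is a time step of length $\alpha^{-1/2}$ for a flow of Hele-Shaw type, in which cell $i$ invades cell $j$ at the speed $v$ given by $(1+v)e^v=|\nabla u_i|/|\nabla u_j|$. The law holds for all time in a viscosity sense, and the iterates converge to the classical solution as long as it exists.

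## 1 Introduction

Given a weighted graph or a manifold, the Dirichlet partitioning problem asks for $k$ cells with the least sum of first Dirichlet eigenvalues. Osting, White and Oudet [OWO] introduced the graph problem as a model for clustering, together with a *rearrangement algorithm*. Following [BBO], they replace the Dirichlet condition by a potential of height $\alpha$ outside each cell. They then alternate between computing ground states and reassigning vertices.

They prove that the algorithm stops at a local minimum of the relaxed energy. They also show that every partition into connected sets is such a minimum once $\alpha$ is large. Termination alone therefore says little about the result. Their paper asks about the continuum limit of the partitions, the numerical analysis of the algorithm, and the choice of $\alpha$.

Osting and Reeb [OR] answered the first question for *global minimizers*, using $\Gamma$-convergence. The algorithm need not find a global minimizer, and $\Gamma$-convergence does not control its other fixed points. In this paper we treat the partitions that the algorithm computes.

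1. **Outputs.** If $1\ll\alpha\ll h^{-2}$, the ground states of any sequence of outputs of bounded energy converge uniformly, along a subsequence, to a solution of the Euler–Lagrange system of the continuum problem (Theorem 3.4). No minimality or regularity is assumed. The conclusion fails at both ends of this range (§3.5).
2. **Law of motion.** In the time variable $t=n/\sqrt\alpha$, where $n$ counts iterations, the interfaces obey
$$
H(v)=\log\frac{|\nabla u_i|}{|\nabla u_j|},\qquad H(v):=v+\operatorname{sgn}(v)\log(1+|v|). \tag{1}
$$
Here $u_i$ is the $L^2$-normalized Dirichlet ground state of cell $i$, and $v$ is the normal velocity from cell $i$ into cell $j$. This holds in a viscosity sense for every $k$ and all time (Theorem 3.2).
3. **Trajectories.** For smooth initial cells, (1) has a unique classical solution for a short time. The iterates converge to it on its whole interval of existence (Theorem 3.6 and Proposition 3.8).

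Two ingredients carry the proofs. The first is a comparison of one cell against all the others for a single iteration. The second is a nonlinear combination of the ground states that is superharmonic, up to a bounded error, at every fixed point. It gives uniform convergence without a monotonicity formula.

**Outline.** In §2 we describe the discrete and continuum models and related work. In §3 we prove the convergence theorems and discuss $\alpha$. In §4 we verify our hypotheses for grids and point clouds. We close in §5 with open questions.

## 2 The discrete and continuum models

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$, and fix $d,k\ge2$. We consider a sequence of connected graphs whose index $\nu$ is usually suppressed. Limits refer to $\nu\to\infty$, estimates are meant for large $\nu$, and constants $c,C>0$ do not depend on $\nu$. We write $s_\pm=\max(\pm s,0)$.

The vertex set $V\subset\mathbb T$ is finite. It carries symmetric weights $w_{xy}\ge0$ and masses $m_x>0$ of total one. Put
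$$
Lf(x)=\sum_y p_{xy}\big(f(x)-f(y)\big),\qquad p_{xy}=\frac{w_{xy}}{m_x},\qquad \|f\|_V^2=\sum_x m_xf(x)^2 .
$$
Masses proportional to the $r$th power of the degree give a multiple of the Laplacian $\Delta_r$ of [OWO]. We assume that, for some $h\to0$ and a fixed $K$, the following hold.

**(G1)** $p_{xy}=0$ if $|x-y|>h$, and $\sum_yp_{xy}\le Kh^{-2}$. Uniformly in $x$,
$$\sum_yp_{xy}(y-x)\to0,\qquad \sum_yp_{xy}(y-x)(y-x)^T\to2\,\mathrm{Id}.$$

**(G2)** For every $f$ and every $\tau\in[h,1]$,
$$[f]:=\max_{x,y}\frac{|f(x)-f(y)|}{|x-y|+h}\le K\big(\tau^{-1}\|f\|_\infty+\tau\|Lf\|_\infty\big).$$

Taylor's formula and (G1) give
$$
-L\varphi(x)=\Delta\varphi(x)+o(1)\big(|\nabla\varphi(x)|+|D^2\varphi(x)|\big)+O\Big(h\sup_{B_h(x)}|D^3\varphi|\Big). \tag{2}
$$
Since $\sum m_xL\varphi(x)=0$, every weak limit of $m$ annihilates $\Delta\varphi$ for all smooth $\varphi$. Hence $m$ converges weakly to Lebesgue measure, and $V$ becomes dense.

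For a partition $V=\amalg_{i=1}^kV_i$, define the ground states by
$$
(L+\alpha1_{V\setminus V_i})\psi_i=\lambda_i^\alpha\psi_i,\qquad \psi_i>0,\qquad\|\psi_i\|_V=1. \tag{3}
$$
One iteration gives each vertex $x$ a label maximizing $\psi_i(x)$, with ties broken arbitrarily. We write $V_i^n,\psi_i^n$ for the iterates. An *output* is any partition with $\psi_i\ge\psi_j$ on $V_i$ for all $i,j$.

The energy $\sum_i\lambda_i^\alpha$ does not increase along the iteration [OWO, §3]. It is therefore bounded if each initial cell contains a ball of fixed radius, as for a fixed Voronoi initialization. Except in §3.5, we assume
$$
\varepsilon:=\alpha^{-1/2}\to0,\qquad h/\varepsilon\to0. \tag{4}
$$

**Critical partitions.** Let $u_1,\dots,u_k\in H^1(\mathbb T)$ be continuous and nonnegative, with $\|u_i\|_2=1$ and $u_iu_j=0$ for $i\ne j$. Let $\lambda_i$ be the first Dirichlet eigenvalue of $\Omega_i=\{u_i>0\}$. We call the partition *critical* if, in the sense of distributions and for every $i$,
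$$
-\Delta u_i\le\lambda_iu_i,\qquad-\Delta\Big(u_i-\sum_{j\ne i}u_j\Big)\ge\lambda_iu_i-\sum_{j\ne i}\lambda_ju_j. \tag{5}
$$
These are the extremality conditions of Conti, Terracini and Verzini [CTV].

By [TT], the common zero set of a solution of (5) consists of $C^{1,\gamma}$ hypersurfaces and a closed set of dimension at most $d-2$. Across the hypersurfaces $|\nabla u_i|=|\nabla u_j|$, and for $d=2$ the arcs meet at equal angles. See [CL] for minimizers. Convergence of non-minimizing solutions to segregated limits is known for strongly competing Gross–Pitaevskii systems [NTTV, TT], where the proofs use monotonicity formulas.

**A geometric flow.** The law (1) can be guessed as follows. Put
$$
\Phi(s)=e^s\quad(s\le0),\qquad\Phi(s)=1+s\quad(s\ge0),
$$
so that $\Phi''=1_{\{s<0\}}\Phi$. At signed distance $\varepsilon s$ inside cell $i$, one expects $\psi_i\approx\varepsilon|\nabla u_i|\Phi(s)$ and $\psi_j\approx\varepsilon|\nabla u_j|\Phi(-s)$. These profiles cross at $s=-v$, because
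$$H(v)=\log\big(\Phi(v)/\Phi(-v)\big).$$
The function $H$ is odd and increasing. Its inverse is $C^{1,1}$, with derivative in $[1/2,1]$. By Hadamard's formula, the flow dissipates $\sum\lambda_i$ at the rate $\int v\,(|\nabla u_i|^2-|\nabla u_j|^2)\ge0$, integrated over the interfaces. Viscosity theories for related Hele-Shaw problems are developed in [K, CGS].

**Threshold dynamics.** The resemblance of the algorithm to the Merriman–Bence–Osher scheme was noted in [OWO]. That scheme converges to mean curvature flow for two phases [E, BG], also on point clouds [LL]. For several phases, convergence is proved in [LO] under an assumption on the energies. Pinning on grids is analyzed in [MY]. One-phase thresholding at fixed parameters is studied in [CMP, Th].

We borrow the method of half-relaxed limits from [BS]. The convergence theorem there assumes a monotone scheme, whereas a normalized ground state does not increase with its cell.

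## 3 Convergence of the rearrangement algorithm

### 3.1 Compactness

We say that $f_\nu\to f$ *in $L^2$* if, for each $\eta>0$, some continuous $g$ satisfies $\|f-g\|_2<\eta$ and $\limsup\|f_\nu-g\|_V<\eta$. Inner products and Lipschitz compositions pass to such limits.

**Lemma 3.1.**

*(a) Let $\psi\ge0$, $\|\psi\|_V=1$ and $L\psi\le\lambda_\nu\psi$, with $\lambda_\nu\to\lambda$. Then $\|\psi\|_\infty\le C$, where $C$ depends only on $K$, $d$ and an upper bound for $\lambda$. A subsequence converges in $L^2$ to some $u\in H^1$ with $\|u\|_2=1$, $-\Delta u\le\lambda u$ and $\|\nabla u\|_2^2\le\lambda$.*

*(b) Let $f_\nu$ be uniformly bounded, with $f_\nu\to f$ in $L^2$ and $Lf_\nu\le C$ near a point $x$. If $f\le g$ a.e., with $g$ upper semicontinuous, then $\limsup f_\nu(x_\nu)\le g(x)$ whenever $x_\nu\to x$.*

*Proof.* The resolvent $P_\tau=(1+\tau^2L)^{-1}$ preserves positivity and constants, and contracts both norms. By (G2), $[P_\tau f]\le3K\|f\|_\infty/\tau$. By the Arzelà–Ascoli argument, for fixed $\tau$ it sends uniformly bounded sequences to sequences with uniformly convergent subsequences and continuous limits.

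(a) We have $\psi\le(1+\lambda_\nu)P_1\psi$. Hence $P_1\psi\ge c\|\psi\|_\infty$ on a ball of fixed radius. Since $\|P_1\psi\|_V\le1$, this bounds $\psi$. The spectral theorem gives $\|\psi-P_\tau\psi\|_V^2\le\tau^2\lambda_\nu$, so a diagonal argument yields the limit $u$. Testing against smooth functions and using (2) gives $-\Delta u\le\lambda u$. The mollifications of $u$ satisfy the same inequality, and multiplying by them gives the gradient bound.

(b) Fix $\eta>0$ and a small ball about $x$ on which $g\le g(x)+\eta$ and $Lf_\nu\le C$. Choose a smooth $\zeta\ge g(x)+\eta$, with equality near $x$, that exceeds all the $f_\nu$ outside this ball. Then $F=(f_\nu-\zeta)_+$ satisfies $LF\le C_\eta$ everywhere, and $\|F\|_V\to0$. Thus
$$F\le P_\tau F+C_\eta\tau^2=o(1)+C_\eta\tau^2.$$
Let $\tau\to0$ and then $\eta\to0$. ∎

### 3.2 The law of motion

Let $\overline u_i(x,t)$ and $\underline u_i(x,t)$ be the upper and lower limits of $\psi_i^n(y)$ as $\nu\to\infty$ and $(y,n\varepsilon)\to(x,t)$. Let $O_i$ be the set of $(x,t)$ having a neighborhood in which, for all large $\nu$, every pair $(y,n\varepsilon)$ satisfies $y\in V_i^n$.

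**Theorem 3.2.** *Suppose the initial energies are bounded. Let $(x_0,t_0)\notin O_i$ with $t_0>0$. Let $\varphi$ be smooth, with $\varphi=0$ and $|\nabla\varphi|=1$ at $(x_0,t_0)$. If $a,b>0$ and, near this point,*
$$\underline u_i\ge a\varphi_+,\qquad\overline u_j\le b\varphi_-\quad(j\ne i),$$
*then $H(\partial_t\varphi(x_0,t_0))\ge\log(a/b)$.*

This is one inequality in (1). Since $H$ is odd, the statement for the neighboring cell is the other. The theorem rests on the following lemma about a single iteration.

**Lemma 3.3.** *Consider partitions of bounded energy, a ball $B$, and vertices $x_\nu$ tending to its center. Let $\varphi_\nu$ be bounded in $C^2(B)$, with $\varphi_\nu(x_\nu)\to0$ and $|\nabla\varphi_\nu(x_\nu)|\to1$. Suppose that $a,b>0$ and that, uniformly on $V\cap B$,*
$$
\{\varphi_\nu>0\}\subset V_i,\qquad\psi_i\ge a(\varphi_\nu)_+-o(1),\qquad\psi_j\le b(\varphi_\nu)_-+o(1)\quad(j\ne i).
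$$
*If the next iteration does not give $x_\nu$ the label $i$, then*
$$\limsup\varphi_\nu(x_\nu)/\varepsilon\le-H^{-1}(\log(a/b)).$$

*Proof.* Lowering $\varphi_\nu$ preserves the displayed hypotheses. We may therefore replace it by a paraboloid touching it from below at $x_\nu$. By Lemma 3.1(a), $\lambda_j^\alpha\psi_j\le C_0$ for all $j$.

Fix $\eta\in(0,1/4)$ and put
$$\xi=\varphi_\nu+N\varphi_\nu^2-|x-x_\nu|^2.$$
Choose $N$ large and then $\varrho$ small, so that on $B_{2\varrho}(x_\nu)$
$$
b\Delta\xi\ge C_0+1,\qquad N|\varphi_\nu|\le\eta,\qquad\big||\nabla\xi|-1\big|\le\eta/2.
$$
In this ball $\{\xi>0\}\subset V_i$. With $\varepsilon_\pm=(1\pm\eta)\varepsilon$, $a'=a/(1+\eta)$ and $b'=b/(1-\eta)$, define
$$
\underline\psi=a'\varepsilon_-\big[\Phi(\xi/\varepsilon_--\eta)-\eta\big],\qquad
\overline\psi=b'\varepsilon_+\big[\Phi(-\xi/\varepsilon_++\eta)+\eta\big].
$$
We claim that $\underline\psi\le\psi_i$ and $\psi_j\le\overline\psi$ in $B_\varrho(x_\nu)$, for $j\ne i$.

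*Interior inequalities.* For either argument $z$ of $\Phi$,
$$
-L\Phi(z)(x)=-\Phi'(z(x))Lz(x)+\tfrac12\sum_yp_{xy}\Phi''_{xy}\,(z(y)-z(x))^2,
$$
where $\Phi''_{xy}$ is an average of $\Phi''$ between $z(x)$ and $z(y)$. These two values differ by $O(h/\varepsilon)=o(1)$. Also, by (G1),
$$-bL\xi\ge C_0,\qquad\tfrac12\sum_yp_{xy}(\xi(y)-\xi(x))^2=|\nabla\xi(x)|^2+o(1).$$

- If $\xi(x)\le0$, the lower barrier sees only the exponential part of $\Phi$, so $-L\underline\psi\ge\alpha a'\varepsilon_-\Phi\ge\alpha\underline\psi$. The upper barrier sees only the affine part, so $L\overline\psi\ge C_0$.
- If $\xi(x)>0$, convexity gives $L\underline\psi\le0$. Since $0\le\Phi',\Phi''\le\Phi$, we also have $L\overline\psi\ge-\alpha b'\varepsilon_+\Phi$. Hence $(L+\alpha)\overline\psi\ge b\eta/\varepsilon\ge C_0$.

Together with (3), this gives
$$
(L+\alpha1_{\{\xi\le0\}})(\psi_i-\underline\psi)\ge0,\qquad(L+\alpha1_{\{\xi>0\}})(\overline\psi-\psi_j)\ge0.
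$$

*Boundary inequalities.* Let $\varrho\le|x-x_\nu|\le\varrho+h$. Then $\xi\le\varphi_\nu+\eta|\varphi_\nu|-\varrho^2$. Note that $\underline\psi=a'\xi_++o(1)$ and $\overline\psi=b'\xi_-+o(1)$.

If $\xi(x)\le-\varrho^2/2$, then $\underline\psi<0$ and $b'\xi_-\ge b(\varphi_\nu)_-+b'\varrho^2/2$. Both claimed inequalities follow.

Otherwise $\varphi_\nu(x)\ge\varrho^2/4$ and $a\varphi_\nu\ge a'\xi_++a'\varrho^2/2$, so $\psi_i\ge\underline\psi$. Moreover, all vertices within a fixed distance of $x$ lie in $V_i$, and there $(L+\alpha)\psi_j\le C_0$. Comparison with $C|y-x|^2+C'\varepsilon^2$ gives $\psi_j(x)\le C'\varepsilon^2\le b\eta\varepsilon\le\overline\psi(x)$.

The maximum principle now proves the claim.

Pass to a subsequence along which $\varphi_\nu(x_\nu)/\varepsilon\to s\in[-\infty,\infty]$. Then $\xi(x_\nu)/\varepsilon\to s$ too. Since $x_\nu$ does not receive the label $i$, we have $\underline\psi(x_\nu)\le\overline\psi(x_\nu)$. This excludes $s=+\infty$. For finite $s$, divide by $\varepsilon$, pass to the limit, and let $\eta\to0$. We obtain $a\Phi(s)\le b\Phi(-s)$, that is, $H(s)\le-\log(a/b)$. ∎

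*Proof of Theorem 3.2.* Put $\hat\varphi=\varphi-|x-x_0|^2-|t-t_0|^2$. Along a subsequence, pairs $(x,n\varepsilon)$ with $x\notin V_i^n$ approach $(x_0,t_0)$. Let $(x_\nu,n_\nu\varepsilon)$ maximize $\hat\varphi$ among such pairs in a small closed cylinder about this point.

Such pairs cannot accumulate where $\varphi>0$, since there $\psi_i$ is the largest ground state at the preceding step. Hence $(x_\nu,n_\nu\varepsilon)\to(x_0,t_0)$. Lemma 3.3 applies at step $n_\nu-1$, with
$$\varphi_\nu=\hat\varphi(\cdot,(n_\nu-1)\varepsilon)-\hat\varphi(x_\nu,n_\nu\varepsilon).$$
Since $\varphi_\nu(x_\nu)/\varepsilon\to-\partial_t\varphi(x_0,t_0)$, the result follows. ∎

### 3.3 The outputs

**Theorem 3.4.** *Every sequence of outputs of bounded energy has a subsequence along which*
$$\max_V|\psi_i-u_i|\to0,\qquad\lambda_i^\alpha\to\lambda_i\qquad(i=1,\dots,k),$$
*where $(u_i)$ defines a critical partition. All vertices in any compact subset of $\Omega_i$ eventually have the label $i$.*

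By the regularity quoted in §2, the proportion of vertices whose label differs from the limiting one tends to zero. For the proof we need a Harnack inequality at scale $\varepsilon$.

**Lemma 3.5.** *If $f>0$ and $|Lf|\le\varepsilon^{-2}f$ on $V$, then $|f(y)-f(x)|\le C(h/\varepsilon)f(x)$ whenever $|x-y|\le h$.*

*Proof.* Fix $x$ and let
$$\zeta(y)=\sum_{n\in\mathbb Z^d}\exp\Big(-3\sqrt{1+|y-x+n|^2/\varepsilon^2}\Big).$$
Then $\zeta\asymp e^{-3|y-x|/\varepsilon}$ on $\mathbb T$, and $|D^l\zeta|\le C\varepsilon^{-l}\zeta$ for $l\le3$. Put $F=\zeta f$. For $|y-y'|\le h$,
$$
\zeta(y)|f(y')-f(y)|\le Ch\big([F]+\|F\|_\infty/\varepsilon\big). \tag{6}
$$
The product rule, (2), (6) and $\sum_y p_{xy}\le Kh^{-2}$ give
$$\|LF\|_\infty\le C\varepsilon^{-2}\|F\|_\infty+C\varepsilon^{-1}[F].$$
Applying (G2) with $\tau$ a small multiple of $\varepsilon$ yields $[F]\le C\|F\|_\infty/\varepsilon$. By (6), it remains to show that $\|F\|_\infty\le Cf(x)$.

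Let $z$ maximize $F$. The bound on $[F]$ gives $f\ge cf(z)$ on $B_{2c\varepsilon}(z)$. Lift the graph to $\mathbb R^d$ and set
$$\beta(y)=s^{-2d}e^{-2s},\qquad s=|y-z|/\varepsilon.$$
With $q=2+2d/s$, we have $\varepsilon^2\Delta\beta/\beta\ge q^2-(d-1)q/s\ge q^2/2\ge2$. Hence (2) gives $(L+\varepsilon^{-2})\beta\le0$ for $s\ge2c$. Since $(L+\varepsilon^{-2})f\ge0$ and $\beta$ vanishes at infinity, the maximum principle gives $f\ge c'f(z)\beta$ there. Thus
$$f(x)\ge c''f(z)e^{-3|x-z|/\varepsilon}\ge c'''\|F\|_\infty.\qquad∎$$

*Proof of Theorem 3.4.* Let $\Lambda$ bound the energies. By Lemma 3.1(a), we may assume $\lambda_i^\alpha\to\lambda_i$ and $\psi_i\to u_i$ in $L^2$, with $-\Delta u_i\le\lambda_iu_i$. Since $\|1_{V\setminus V_i}\psi_i\|_V^2\le\Lambda/\alpha$, we have $u_iu_j=0$ a.e. for $i\ne j$.

*Step 1: a supersolution.* Fix $i$, and put $a=\psi_i$ and $b=\sum_{j\ne i}\psi_j$. Let $\vartheta$ be smooth and convex, with $\vartheta(s)=0$ for $s\le2$ and $\vartheta(s)=s-3$ for $s\ge4$. Define
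$$\Theta(a,b)=b\,\vartheta(a/b),\qquad F=\Theta(a,b)-Mb.$$
Then $0\le\Theta_a\le1$, $-3\le\Theta_b\le0$ and $F\le a$. We claim that $LF\ge-C$ if the constant $M$ is large enough.

By Lemma 3.5, $a$ and $b$ change by factors $1+O(h/\varepsilon)$ along edges. If $a(x)\le b(x)$, then $\Theta$ vanishes at $x$ and its neighbors, so $LF=-MLb\ge-M\Lambda b$.

If $a(x)>b(x)$, then $x\in V_i$, because the partition is an output. Hence $La\ge0$ and $-Lb\ge\alpha b/2$ at $x$. The Hessian of $\Theta$ is $O(1/b)$ and is supported where $2\le a/b\le4$. The Taylor remainder along each edge is therefore $O(h^2\alpha b)$, and
$$
LF\ge\Theta_aLa+(M-\Theta_b)(-Lb)-C\alpha b\ge(M/2-C)\alpha b.
$$
This proves the claim.

*Step 2: uniform convergence.* The $L^2$ limit of $F$ is $F_\infty=u_i-M\sum_{j\ne i}u_j$, and $-\Delta F_\infty\ge-C$. Represent each limit function by the limit of its averages over small balls. Then each $u_j$ is upper semicontinuous and $F_\infty$ is lower semicontinuous. Upper semicontinuity makes every point a Lebesgue point of $u_j$, so $u_iu_j=0$ everywhere for $j\ne i$.

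Let $x_\nu\to x$. If $u_i(x)>0$, then $F_\infty(x)=u_i(x)$. Lemma 3.1(b), applied to $-F$ and to $\psi_i$, gives
$$
u_i(x)\le\liminf F(x_\nu)\le\liminf\psi_i(x_\nu)\le\limsup\psi_i(x_\nu)\le u_i(x).
$$
If $u_i(x)=0$, the last inequality suffices. Thus $\psi_i(x_\nu)\to u_i(x)$ whenever $x_\nu\to x$. It follows that $u_i$ is continuous and that the convergence is uniform.

Compact subsets of $\Omega_i$ therefore eventually carry the label $i$, and $-\Delta u_i=\lambda_iu_i$ in $\Omega_i$. Since $u_i\in H_0^1(\Omega_i)$ is positive, $\lambda_i$ is the first Dirichlet eigenvalue.

*Step 3: the second inequality in (5).* Write it as $-\Delta\hat u\ge f$. Both $\hat u$ and $f$ are continuous, so the viscosity and distributional formulations agree [I]. The inequality holds on $\{\hat u\ne0\}$ by what we have proved, and $f=0$ on $\{\hat u=0\}$.

Suppose that a quadratic polynomial $\varphi$ with $\Delta\varphi>0$ touches $\hat u$ from below at a zero $x_0$. We may assume that the contact is strict in a closed ball $B$ on which $|f|<\Delta\varphi$.

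First let $\nabla\varphi(x_0)\ne0$, and shrink $B$ so that $\nabla\varphi$ does not vanish there. Put $g(s)=(1+\eta)s_+-s_-$. For small $\eta>0$, the function $g^{-1}(\hat u)-\varphi$ attains its minimum $\kappa$ over $B$ at an interior point $x_1$. Thus $g(\varphi+\kappa)$ touches $\hat u$ from below at $x_1$. Since $\Delta\varphi>|f|$, this forces $\hat u(x_1)=0$. In $B$ we have
$$u_i\ge(1+\eta)(\varphi+\kappa)_+,\qquad u_j\le(\varphi+\kappa)_-\quad(j\ne i).$$
Vertices outside $V_i$ accumulate at $x_1$. Otherwise $u_i$ would be superharmonic near $x_1$, and the strong maximum principle would give $u_i(x_1)>0$. Apply Theorem 3.2 to the constant trajectory, after normalizing $\varphi+\kappa$. It gives $0\ge\log(1+\eta)$, a contradiction.

If $\nabla\varphi(x_0)=0$, we use a translation argument familiar from level set theory. Here $\varphi(x)=Q(x-x_0)$, with $Q$ a quadratic form of positive trace. For $z$ near $x_0$, some $Q(\cdot-z)+\kappa_z$ lies below $\hat u$ on $B$ and touches it at an interior point $x_z$. By the cases already treated, $\hat u(x_z)=0$ and $\nabla Q(x_z-z)=0$. Hence $Q(x_z-z)=0$ and $\kappa_z=0$. Then $Q(x_0-z)\le\hat u(x_0)=0$ for all $z$ near $x_0$, contradicting the positive trace. ∎

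### 3.4 Classical solutions

A *classical solution* on $[0,T]$ consists of disjoint connected open cells $\Omega_i(t)$, with $C^{2,\gamma}$ boundaries and with closures covering $\mathbb T$, that move according to (1). We require their interface $\Gamma(t)$ to be parametrized by embeddings in $C([0,T];C^{2,\gamma})\cap C^1([0,T];C^1)$, for some $\gamma\in(0,1)$. In particular, there are no junctions. Let $\sigma_i(\cdot,t)$ be the signed distance to $\partial\Omega_i(t)$, positive inside.

**Theorem 3.6.** *Given a classical solution on $[0,T]$, suppose that $V_i^0\supset V\cap\{\sigma_i(\cdot,0)>o(1)\}$ for each $i$. Then*
$$V_i^n\supset V\cap\{\sigma_i(\cdot,n\varepsilon)>o(1)\}$$
*for each $i$, uniformly in $0\le n\le T/\varepsilon$.*

We first estimate the ground states of a partition that is arbitrary near $\Gamma(t)$. Fix $t$. For small $|\rho|$, let $(\lambda_i^\rho,u_i^\rho)$ be the normalized principal eigenpair of $\Omega_i^\rho=\{\sigma_i>-\rho\}$, with $u_i^\rho$ extended by zero.

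These domains are images of $\Omega_i$ under maps that are $O(|\rho|)$-close to the identity in $C^{1,\gamma}$. By Schauder theory and simplicity of the eigenvalue, the eigenvalue, the eigenfunction and its boundary gradient at corresponding points all change by $O(|\rho|)$. The constants here and below are independent of $t$ and $\rho$.

**Lemma 3.7.** *Let $\rho>0$ be small. If $V_i\supset V\cap\{\sigma_i>\rho+o(1)\}$ for every $i$, then, uniformly on $V$,*
$$(1-C\rho)u_i^{-\rho}-o(1)\le\psi_i\le(1+C\rho)u_i^\rho+o(1).$$

*Proof.* Smooth test functions supported in $\Omega_i^{-\rho}$ give $\limsup\lambda_i^\alpha\le\lambda_i^{-\rho}$. Let $(\lambda,w)$ be a subsequential limit from Lemma 3.1(a).

The function $w$ vanishes on $\Omega_j^{-\rho}$ for $j\ne i$. Up to a null set, the rest of $\mathbb T$ consists of $\Omega_i^\rho$ and separate tubes around the interfaces that do not border $\Omega_i$. These tubes have first eigenvalue at least $c\rho^{-2}>\lambda$, so $-\Delta w\le\lambda w$ forces $w=0$ on them. Thus $w\in H_0^1(\Omega_i^\rho)$ and $\lambda_i^\rho\le\lambda\le\lambda_i^{-\rho}$. Also $-\Delta w=\lambda w$ in $\Omega_i^{-\rho}$.

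Let $R^\pm$ be the Dirichlet Green operators of $\Omega_i^{\pm\rho}$. The maximum principle gives
$$
\lambda R^-w\le w\le\lambda R^+w. \tag{7}
$$
The operator $R^+-R^-$ preserves positivity, and $(R^+-R^-)1\le C\rho$. Hence
$$\|w-\lambda_i^{-\rho}R^-w\|_\infty\le C\rho.$$
The spectral gap of $R^-$, together with $w\ge0$ and $\|w\|_2=1$, gives $\|w-u_i^{-\rho}\|_2\le C\rho$. The same bound follows in $L^\infty$, because a fixed power of $R^-$ maps $L^2$ to $L^\infty$.

Now substitute $\lambda w=\lambda_i^{\pm\rho}u_i^{\pm\rho}+O(\rho)$ in (7). Hopf's lemma gives $R^\pm1\le Cu_i^{\pm\rho}$, so $w$ satisfies the asserted bounds. Lemma 3.1(b) transfers them to $\psi_i$, when applied to $\psi_i$ on $\mathbb T$ and to $-\psi_i$ on $\Omega_i^{-\rho}$. ∎

*Proof of Theorem 3.6.* Put $\rho(t)=\delta e^{At}$. It suffices to find $A$ such that, for every small $\delta>0$ and all large $\nu$,
$$V_i^n\supset V\cap\{\sigma_i(\cdot,n\varepsilon)>\rho(n\varepsilon)\}\qquad\text{for all }i\text{ and }n\le T/\varepsilon.$$
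Suppose that along a subsequence this first fails at step $n_\nu+1$, for the label $i$ and a vertex $x_\nu$. We may assume $n_\nu\varepsilon\to t$ and $x_\nu\to x_0$. Lemma 3.7 applies at step $n_\nu$, with $\rho=\rho(t)$. It excludes $\sigma_i(x_0,t)>\rho$, so $\sigma_i(x_0,t)=\rho$.

Let $p\in\Gamma(t)$ be the point nearest to $x_0$. Let $j$ be the other cell at $p$, and $v$ the velocity there. By Lemma 3.7, the hypotheses of Lemma 3.3 hold in a small ball about $x_0$, with
$$
\varphi_\nu=\sigma_i(\cdot,n_\nu\varepsilon)-\rho(n_\nu\varepsilon),\qquad a=|\nabla u_i(p)|-C\rho,\qquad b=|\nabla u_j(p)|+C\rho.
$$
The boundary gradients are bounded below and $H^{-1}$ is Lipschitz. Therefore
$$\limsup\varphi_\nu(x_\nu)/\varepsilon\le-v+C_1\rho,$$
where $C_1$ depends on neither $A$ nor $\delta$. On the other hand $\partial_t\sigma_i(x_0,t)=v$, so the failure at step $n_\nu+1$ gives
$$\liminf\varphi_\nu(x_\nu)/\varepsilon\ge-v+A\rho.$$
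This is a contradiction for $A>C_1$. ∎

**Proposition 3.8.** *Every partition of $\mathbb T$ into connected cells with $C^\infty$ boundaries is the initial value of a classical solution on some interval $[0,T]$ with $T>0$. Classical solutions are unique.*

*Proof.* Uniqueness follows from Theorem 3.6, applied on the grids of §4. Existence needs some care, because $\mathcal G=H^{-1}$ is only $C^{1,1}$.

Write the interface as $\{p+\eta(p,t)\mathbf n(p)\}$ over the initial interface $\Gamma$, with unit normal $\mathbf n$ pointing from cell $i$ to cell $j$. Then (1) reads
$$\partial_t\eta=J(\eta)\,\mathcal G(A(\eta)),$$
where $A(\eta)=\log(|\nabla u_i|/|\nabla u_j|)$ and $J=1/(\mathbf n\cdot\mathbf n_\eta)$.

Fix $\gamma\in(0,1)$. Pulling back to the initial cells and using the implicit function theorem shows that $A$ is smooth near zero as a map $C^{2,\gamma}\to C^{1,\gamma}$. The shape derivatives of $u_i$ and $u_j$ have boundary values $|\nabla u_i|\eta$ and $-|\nabla u_j|\eta$. They differ from the harmonic extensions of these values by smoother terms. Each Dirichlet-to-Neumann map equals $|D|=\sqrt{-\Delta_\Gamma}$ up to an operator of order zero [T, Ch. 7]. Hence, in $C^{1,\gamma}$,
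$$
A(\eta)=A_0-2|D|\eta+O\big(\|\eta\|_{1,\gamma}+\|\eta\|_{2,\gamma}^2\big),\qquad J=1+O(\|\eta\|_{2,\gamma}^2), \tag{8}
$$
with $A_0$ smooth.

For smooth $\omega:\Gamma\to[1/2,1]$ and $T\le1$, the solution of $\partial_t\xi+2\omega|D|\xi=f$, $\xi(0)=0$, obeys the Schauder estimate
$$
\sup_t\|\xi\|_{2,\gamma}\le M\sup_t\|f\|_{1,\gamma}+C_\omega\sup_t\|f\|_\infty, \tag{9}
$$
where $M$ depends only on $\Gamma$ and $\gamma$. For constant $\omega$ this is maximal regularity of the Poisson semigroup in Hölder spaces [Lu, §4.3]. In general one freezes $\omega$ on small patches. Derivatives of $\omega$ and of the cutoffs produce lower order terms, which are handled by interpolation and the bound $\|\xi\|_\infty\le T\|f\|_\infty$.

Let $\mathcal K$ be the set of $\eta$ with $\eta(0)=0$, $\sup_t\|\eta\|_{2,\gamma}\le\delta$ and $\|\partial_t\eta\|_\infty\le R$. It is convex and compact in $C([0,T];C^{2,\gamma/2})$, and it shrinks to zero in that norm as $T\to0$. Map $\eta\in\mathcal K$ to the solution $\xi$ with right-hand side
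$$f(\eta)=J\mathcal G(A)+2\omega|D|\eta.$$
We have
$$
\nabla\big(\mathcal G(A)-\mathcal G(A_0)\big)=\mathcal G'(A)\nabla(A-A_0)+\big(\mathcal G'(A)-\mathcal G'(A_0)\big)\nabla A_0 .
$$
The last term is uniformly Lipschitz and tends to zero uniformly as $T\to0$, so it tends to zero in $C^\gamma$. With (8), this gives $\|f(\eta)-f(0)\|_\infty=o_T(1)$ and
$$
\|f(\eta)-f(0)\|_{1,\gamma}\le C\big(\|\omega-\mathcal G'(A_0)\|_\infty+\delta\big)\delta+o_T(1).
$$
Since $f(0)\in C^{1,1}$, its contribution to $\xi$ is $o_T(1)$ in $C^{2,\gamma}$, by (9) with a larger exponent and interpolation.

Choose $\omega$ and $\delta$ so that $MC(\|\omega-\mathcal G'(A_0)\|_\infty+\delta)\le1/2$. Then choose $R$ large and $T$ small. The map sends $\mathcal K$ into itself. It is continuous in the uniform norm, and hence on $\mathcal K$ by interpolation. Schauder's fixed point theorem gives a classical solution, with exponent $\gamma/2$. ∎

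### 3.5 The choice of $\alpha$

Both conditions in (4) are needed in Theorem 3.4. If $\alpha$ stays bounded, any limit of $\psi_i$ satisfies $-\Delta u_i+Cu_i\ge0$. It is then positive everywhere, and the ground states do not segregate. At the other end, the interfaces are pinned.

**Proposition 3.9.** *On the nearest-neighbor grid of spacing $h$, let $k=2$ and $\alpha h^2\to\kappa\in(0,\infty]$. Then there are outputs of bounded energy whose limit is not critical.*

*Proof.* Take two parallel strips with limiting widths $\ell_1+\ell_2=1$. Lemma 3.1(a) does not use (4). Together with test functions, it shows that $(\lambda_i^\alpha,\psi_i)$ converges to the principal eigenpair of strip $i$.

By symmetry, $\psi_i$ is a discrete cosine across its own strip and a discrete hyperbolic cosine across the other. Let $A_i$ be its value on the outermost layers of its own strip, and $q_iA_i$ its value on the adjacent layers. These are its minimum on $V_i$ and its maximum off $V_i$. The recurrence (3) gives $q_i\to q\in[0,1)$, where $q+q^{-1}=2+\kappa$. Summing (3) across strip $i$ gives
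$$(1-q_i)A_i/h\to\sqrt2\,\pi\,\ell_i^{-3/2}.$$
Hence $A_1/A_2\to(\ell_2/\ell_1)^{3/2}$. The strips are therefore eventually an output whenever $q<(\ell_2/\ell_1)^{3/2}<1/q$. For $k=2$, however, (5) implies $u_1-u_2\in C^1$, which requires $\ell_1=\ell_2$. ∎

**Remark 3.10.** In the examples of §4, the second and largest eigenvalues of $L$ have orders $1$ and $h^{-2}$. The range (4) then reads
$$\lambda_2(L)\ll\alpha\ll\lambda_{\max}(L).$$
By Theorem 3.6 and Proposition 3.8, a smooth non-critical initialization with connected cells requires at least $c\sqrt\alpha$ iterations. Accuracy thus calls for a large ratio $\alpha/\lambda_2(L)$, at a cost of at least a constant times its square root. This supports the empirical rule in [OWO] of taking a moderate multiple of $\lambda_2(L)$.

## 4 Examples

**Proposition 4.1.** *After multiplication of $\Delta_r$ by a suitable constant, (G1) and (G2) hold for every $r\in[0,1]$:*

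*(a) for the periodic nearest-neighbor grid of spacing $h$;*

*(b) almost surely, for $\nu$ independent uniform points of $\mathbb T$, joined by unit weights at distance at most $h$, provided $h\to0$ and $\nu h^{d+2}/\log\nu\to\infty$.*

### 4.1 Grids

Condition (G1) is immediate. For (G2), let $X$ be either $h\mathbb Z^d$ or $\mathbb R^d$. Let $\bar A$ average over closed balls of radius $h$ in $X$, and put $\bar L=h^{-2}(1-\bar A)$. On the grid $L=(2d+1)\bar L$. We prove (G2) for $\bar L$ on both spaces, by the classical reflection argument.

The resolvent $\bar P=(1+\tau^2\bar L)^{-1}$ equals $\mathbb E\,\bar A^N$, where $N$ is geometric with mean $\tau^2/h^2$. Let $0<|x-y|\le h$, and let $s$ be the signed distance to the bisector of $x$ and $y$, positive at $x$. Reflection in the bisector preserves $X$. Since its kernel decreases with distance, $\bar A$ preserves the cone of odd functions that are nonnegative on $\{s>0\}$. Applying this to the odd part of a bounded $F$ gives
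$$
|\bar PF(x)-\bar PF(y)|\le2\|F\|_\infty\,\bar P(\operatorname{sgn}s)(x)\le2\|F\|_\infty\,\mathbb P(|S_N|\le h).
$$
Here $S_N$ is the normal displacement of the walk after $N$ steps. By the Berry–Esseen theorem, the probability is at most $C\,\mathbb E(N+1)^{-1/2}\le Ch/\tau$. Taking $F=f+\tau^2\bar Lf$ and summing along a chain of points proves (G2). ∎

### 4.2 Point clouds

Choose $\theta\to0$ with $\theta^2\nu h^{d+2}/\log\nu\to\infty$. Bernstein's inequality, a union bound over a net of polynomial size, and the Borel–Cantelli lemma show that almost surely, for large $\nu$ and all $z,y\in\mathbb T$,
$$
\big|\nu^{-1}\#(V\cap B_h(z)\cap B_h(y))-|B_h(z)\cap B_h(y)|\big|\le\theta h^{d+1}. \tag{10}
$$
In particular the graph is connected.

Let $Af(z)$ be the average of $f$ over $V\cap B_h(z)$. After scaling, $L=c_xh^{-2}(1-A)$ on $V$, with $c_x\to2(d+2)$ uniformly. Bernstein's inequality for the first two moments gives (G1).

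For (G2) we compare two-step averages, an idea of Calder, García Trillos and Lewicka [CGL]. Put $g=Af$, a function on all of $\mathbb T$, and let $\bar A$ be the Lebesgue average. Both $Ag(z)$ and $\bar Ag(z)$ are averages of $f$ over $V\cap B_{2h}(z)$. By (10), their weights differ by $O(\theta h/(\nu h^d))$ at each of the $O(\nu h^d)$ vertices involved. Hence
$$\|Ag-\bar Ag\|_\infty\le C\theta h^2[f].$$
Also $|f-g|\le Ch^2\|Lf\|_\infty$ on $V$, and $g-Ag=A(f-g)$. Thus $\|\bar Lg\|_\infty\le C\|Lf\|_\infty+C\theta[f]$. The estimate of §4.1 now gives
$$
[f]\le[g]+Ch\|Lf\|_\infty\le C\big(\tau^{-1}\|f\|_\infty+\tau\|Lf\|_\infty+\theta[f]\big).
$$
Absorbing the last term proves (G2). ∎

## 5 Discussion and further directions

We have shown that the rearrangement algorithm computes critical Dirichlet partitions in a sharp range of $\alpha$, and we have identified the law by which it moves interfaces. Three questions remain.

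First, Theorems 3.2 and 3.4 allow junctions, but Theorem 3.6 does not. We have not proved that the limiting trajectory is unique in the presence of junctions or after a singularity, nor that $\underline u_i=\overline u_i$ there.

Second, we have worked with uniform data on the flat torus. The barriers are local, and we expect the results to extend to closed manifolds and smooth sampling densities.

Third, the energy bound covers the Voronoi initializations used in [OWO], but it does not cover independent random labels. Describing the first iterations from such a start appears to need different methods.
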